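# Learning Bayes-Optimal Hash Functions through Multiple Codewords

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codeword-based hashing trains a hash function to bring each sample close, in Hamming distance, to a codeword of its class. With one codeword per class, this objective is known to be inconsistent under label noise at every code length. Consistent convex objectives need $C-1$ outputs for $C$ classes. In this paper, we show that multiple codewords remove both obstacles. We construct codebooks of $O(\log C)$ bits for which the excess classification error of every hash function is at most a universal constant times its excess distortion per bit. The same holds for retrieving the $k$ most probable classes with $O(\log\binom Ck)$ bits, which is optimal up to a constant factor. Furthermore, we prove that consistency at logarithmic length requires polynomially many codewords per class, whereas two suffice if the length is unrestricted. Finally, we determine the limits of training by alternating minimization and by single-bit descent.

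## 1 Introduction

Large collections of images and documents are often searched through short binary codes. A hash function maps the query to $B$ bits, and comparisons are made in the Hamming space. In supervised hashing, a retrieved item is correct when it has the class of the query. A common way to train the hash function is to attach codewords to the classes, as in Error-Correcting Output Codes (ECOC), and to pull each sample's code towards a codeword of its class.

In the \*SHL framework of Huang, Georgiopoulos and Anagnostopoulos [1], a class owns several codewords, and a sample pays only for its distance to the nearest one. Those authors attribute their retrieval results, in part, to the reduction of this distortion. This leaves a basic question: does a hash function of minimal distortion retrieve the right classes? When labels are uncertain and each class has one codeword, it does not [4].

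In this paper, we show that with multiple codewords it does, for a suitable codebook. The loss remains the Hamming distance to the nearest codeword of the true class, and decoding remains nearest-codeword search. The code has logarithmic length, and an excess distortion of $\varepsilon$ per bit costs only $O(\varepsilon)$ in accuracy, whatever the number of classes. To our knowledge, no output code with fewer than $C-1$ bits was previously known to be exactly Bayes consistent.

In Sec. 3, we formulate the problem and reduce the hinge objective of [1] to the Hamming distortion. Next, Sec. 4 presents the codebook and the main result (Theorem 3), which covers classification, retrieval of $k$ classes and ordered retrieval.

Sec. 5 concerns the number of codewords. Every consistent code of length $O(\log C)$ gives some class $C^{\Omega(1)}$ codewords (Theorem 4). At unrestricted length, the threshold is exactly two codewords per class (Theorem 5). Finally, Sec. 6 separates global minimizers of the distortion from local minimizers and from fixed points of alternating minimization.

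## 2 Related Work

ECOC were introduced in [2]. A code of length $O(\log C)$ bounds the multi-class error by a constant times the average bit error [3]. This bound concerns total error rather than excess error, so it does not give optimality under label noise. Indeed, ECOC with binary classifiers are inconsistent [4]. Many supervised hashing methods use one codeword, or hash center, per class [5].

Consistency can be restored by decoding real-valued probability estimates. This is done for sum decoding in [6], for Hadamard codes in [4], for binary surrogate losses in [7], and for product decoding in [8]. Error-correcting tournaments [9] attain a constant regret ratio with adaptively trained binary classifiers. The exactly consistent schemes in these works contain at least $C-1$ predictors in total.

For convex losses, this size is unavoidable, since the convex calibration dimension of the 0-1 loss is $C-1$ [10]. Logarithmic dimension is possible if the classifier may abstain whenever no class has probability above $1/2$ [11]. Nonconvex losses can evade the bound trivially, for example by charging the 0-1 loss of a decoded label. The question here is whether the Hamming distance to a set of codewords can do so.

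Finally, multiple codewords per class also appear in subclass ECOC [12], and implicitly in the "don't care" entries of ternary codes [13]. The loss that we study is the one of [1]. Unlike [1], we fix the codebook in advance, and one codebook serves all distributions. The ingredients of Lemma 1 below are standard: set systems with small intersections [14] and greedily chosen codes [15].

## 3 Formulation

We write $\mathbb N_K\triangleq\{1,\dots,K\}$, $\mathbb H^B\triangleq\{-1,1\}^B$ and $[v]_+\triangleq\max\{0,v\}$. The Iverson bracket is $[\cdot]$, the Hamming distance is $d$, and $\operatorname{sgn}0\triangleq1$.

A *codebook* for $C\ge2$ classes consists of nonempty sets $\mathcal A_1,\dots,\mathcal A_C\subseteq\mathbb H^B$. We put $S\triangleq\max_c|\mathcal A_c|$. For a word $\mathbf h\in\mathbb H^B$ and a probability vector $p$ on $\mathbb N_C$, define

$$\ell_c(\mathbf h)\triangleq\min_{\boldsymbol\mu\in\mathcal A_c}d(\mathbf h,\boldsymbol\mu),\qquad D_p(\mathbf h)\triangleq\sum_c p_c\,\ell_c(\mathbf h),\qquad D_p^*\triangleq\min_{\mathbf h}D_p(\mathbf h).$$

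Classes are retrieved in increasing order of $\ell_c(\mathbf h)$, with ties broken by any fixed rule. Let $\hat t_k(\mathbf h)$ be the set of the first $k$ classes, and write $p(T)\triangleq\sum_{c\in T}p_c$. The regret at cutoff $k$ is

$$\operatorname{reg}_k(p,\mathbf h)\triangleq\max_{|T|=k}p(T)-p\big(\hat t_k(\mathbf h)\big).$$

This is the natural target for a labeled database, where precision is maximized by returning classes in decreasing order of posterior probability [16].

Now let $(x,l)$ be a random labeled sample with posterior $p(x)$. For measurable $\mathbf h:\mathcal X\to\mathbb H^B$ and $\mathbf f:\mathcal X\to\mathbb R^B$, the population versions of the two supervised objectives of [1] are

$$E(\mathbf h)\triangleq\mathbb E\,\ell_l(\mathbf h(x)),\qquad \bar E(\mathbf f)\triangleq\mathbb E\min_{\boldsymbol\mu\in\mathcal A_l}\sum_b[1-\mu_bf_b(x)]_+ .$$

Their infima over all measurable functions are $E^*=\mathbb E\,D^*_{p(x)}$ and $\bar E^*$. We also put $\operatorname{Reg}_k(\mathbf h)\triangleq\mathbb E\operatorname{reg}_k(p(x),\mathbf h(x))$. Thus $\operatorname{Reg}_1$ is the classification error minus the Bayes error.

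**Definition 1.** A codebook is *consistent with the decoder* $\psi:\mathbb H^B\to\mathbb N_C$ if, for every $p$, every minimizer $\mathbf h$ of $D_p$ satisfies $\psi(\mathbf h)\in\arg\max_cp_c$.

Our constructions use nearest-codeword decoding, while our lower bounds allow any decoder. The next proposition lets us work with $E$ alone.

**Proposition 1.** *For every codebook and every $\mathbf f$, it holds that $E(\operatorname{sgn}\mathbf f)-E^*\le\bar E(\mathbf f)-\bar E^*$.*

*Proof.* Fix $x$, and let $\bar D_p$ be the conditional hinge objective. Clipping $\mathbf f$ to $[-1,1]^B$ keeps its signs and increases no hinge term. On this cube, $\bar D_p$ is an average of minima of affine functions, so it is concave. It equals $2D_p$ at the vertices, so its minimum is $2D_p^*$.

The clipped $\mathbf f$ is the midpoint of $\operatorname{sgn}\mathbf f$ and $2\mathbf f-\operatorname{sgn}\mathbf f$, and both lie in the cube. Hence $\bar D_p(\mathbf f)\ge D_p(\operatorname{sgn}\mathbf f)+D_p^*$. Subtract $2D_p^*$ and take expectations. ∎

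## 4 Codebook Construction

A minimizer of $D_p$ is a weighted majority of codewords. In a short code, groups of classes agree on many bits by accident. These agreements affect $D_p$ far more than a small difference between two posteriors does.

Our construction makes these agreements contribute equally to all candidate answers. A hash code has two parts. In the first, every class has a sparse pattern. The second names a candidate answer, and the classes in that answer may omit a prescribed number of elements of their patterns.

Fix cutoffs $1\le k_1<\dots<k_J<C$. An *answer* is a chain $t=(t_1\subset\dots\subset t_J)$ of sets of classes with $|t_i|=k_i$. Let $M$ be the number of answers, and let $n_t(c)\triangleq\sum_i[c\in t_i]$. Set

$$u\triangleq\Big\lceil\max\Big\{\log_2C,\ \tfrac1J\log_2M\Big\}\Big\rceil,\qquad r\triangleq17u,\qquad R\triangleq Jr,\qquad w\triangleq2R .$$

**Lemma 1.** *Let $N\triangleq6800J^2u$ and $m\triangleq100Ju$. There are sets $U_1,\dots,U_C\subseteq\mathbb N_N$ of size $w$ whose pairwise intersections have size at most $u$. There are also words $\boldsymbol\iota(t)\in\mathbb H^m$, one per answer, at pairwise distance at least $2R$.*

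We take $B\triangleq N+m$ and write a hash code as $(y,\mathbf z)$. Here $y\subseteq\mathbb N_N$ is the set of positive bits among the first $N$, and $\mathbf z\in\mathbb H^m$. Define the *allowance* of class $c$ and its codewords by

$$\rho_c(\mathbf z)\triangleq\max_t\big[r\,n_t(c)-d(\mathbf z,\boldsymbol\iota(t))\big]_+,$$

$$\mathcal A_c\triangleq\big\{(V,\mathbf z):\ \mathbf z\in\mathbb H^m,\ V\subseteq U_c,\ |U_c\setminus V|\le\rho_c(\mathbf z)\big\}.\tag{1}$$

**Lemma 2.** *For the codebook (1), it holds that*

$$\ell_c(y,\mathbf z)=|y\setminus U_c|+\big[\,|U_c\setminus y|-\rho_c(\mathbf z)\big]_+ .\tag{2}$$

*Moreover, for each $\mathbf z$ there are an answer $t$ and numbers $\kappa_1,\dots,\kappa_J\in[0,r]$ such that*

$$\rho_c(\mathbf z)=\sum_i\kappa_i\,[c\in t_i]\quad\text{for all }c.\tag{3}$$

*Finally, $\rho_c(\boldsymbol\iota(t))=r\,n_t(c)$ for every answer $t$.*

Both lemmas are proved in Appendix A. We can now state the main result.

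**Theorem 3.** *The codebook (1) has $B\le6900J^2u$ bits. For every $p$, every $\mathbf h\in\mathbb H^B$ and every $k\in\{k_1,\dots,k_J\}$,*

$$u\cdot\operatorname{reg}_k(p,\mathbf h)\le D_p(\mathbf h)-D_p^* .\tag{4}$$

*Consequently, for every distribution of $(x,l)$ and every $\mathbf f$, the hash function $\mathbf h=\operatorname{sgn}\mathbf f$ satisfies*

$$\operatorname{Reg}_k(\mathbf h)\ \le\ 6900J^2\,\frac{E(\mathbf h)-E^*}{B}\ \le\ 6900J^2\,\frac{\bar E(\mathbf f)-\bar E^*}{B}.\tag{5}$$

The proof is in Appendix B. Three cases are of particular interest.

**Classification.** For $J=k=1$, the code has $O(\log C)$ bits and the constant in (5) is universal. Every minimizer of the distortion is a Bayes classifier. Each class has $C^{O(1)}$ codewords, but they need not be stored, since (2) evaluates the loss in $O(\log C)$ time.

**Retrieval of $k$ classes.** For $J=1$, the code has $O(\log\binom Ck)$ bits and the constant is again universal. Any method needs $\log_2\binom Ck$ bits, because each $k$-set is the unique best answer for some $p$. The constant cannot be below $1$, as one sees from a deterministic label that is not retrieved. Hence the length and the regret ratio are simultaneously optimal up to constant factors.

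**Ordered retrieval.** For the cutoffs $1,\dots,k$, we have $M\le C^k$, so $B=O(k^2\log C)$. Every minimizer then lists the $k$ most probable classes in the correct order. Reciprocal rank and discounted cumulative gain of the class list, truncated at $k$, are convex combinations of the success rates at these cutoffs. Their regrets therefore also obey (5).

## 5 Insights to the Number of Codewords

We first recall why one codeword fails (cf. [4]). Suppose that three classes have a single codeword each. For every $p$ supported on them with all entries below $1/2$, the unique minimizer of $D_p$ is the bitwise majority of the three codewords. The decoder's output is therefore the same for all such $p$. A suitable ordering of $(\frac12-\varepsilon,\frac12-\varepsilon,2\varepsilon)$ then gives regret at least $\frac12-3\varepsilon$. In particular, consistency is lost if the regularizer of [1] fully merges the codewords within each of three classes.

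One might hope that a handful of codewords could replace the polynomially many used in Theorem 3. At logarithmic length, this is impossible, even if no regret bound is required.

**Theorem 4.** *Suppose that a codebook is consistent with some decoder, and let $\alpha\triangleq B/\log_2C$. Then $\alpha\ge1$ and*

$$\log_2(4S)\ \ge\ \frac{\log_2C}{2^{15}\,\alpha^2\log_2(2\alpha)} .$$

The proof, in Appendix C, considers the group of classes that is most tightly clustered for its size. Consistency forces this group to have many optimal centers. With few codewords, a class must use the same codeword for distant centers. Mixing those centers then produces a subgroup that is tighter still, which is a contradiction.

If the length is unrestricted, a single extra codeword already restores consistency.

**Theorem 5.** *For every $C\ge2$, there is a codebook with $S=2$ and $B=C+C(C-1)2^C$ that is consistent with nearest-codeword decoding.*

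The proof is in Appendix D.

## 6 Insights to Training

Theorem 3 applies to any training method that makes the excess distortion small. We now examine two natural local methods, with a fixed codebook and unrestricted bit functions.

The alternating scheme of [1] first assigns to each class its codeword nearest to $\mathbf h$. It then minimizes the hinge loss of each bit, which yields the $p$-weighted majority of the assigned codewords. Single-bit descent instead flips a bit whenever this lowers $D_p$. We call the words at which it stops *local minimizers*.

**Proposition 2.** *Let $C\ge3$, and fix any codebook and decoder $\psi$.*

*(a) For every $\varepsilon>0$, there are a vector $p$ and a fixed point $\mathbf h$ of the alternating scheme with $\max_cp_c-p_{\psi(\mathbf h)}\ge\frac12-\varepsilon$.*

*(b) If, for every $p$, every local minimizer decodes to a most probable class, then $B\ge C-1$. This length is attainable when $C$ is a power of two.*

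The proof is in Appendix E. Thus, global minimizers can be made Bayes optimal with $\Theta(\log C)$ bits, and local minimizers need $C-1$ bits. No length suffices for all fixed points of the alternating scheme.

## 7 Conclusions

We showed that the nearest-codeword Hamming distortion can be an exactly consistent objective for classification and retrieval. It achieves this with a universal regret ratio and a code length within a constant factor of the information-theoretic minimum. Multiple codewords are essential: one never suffices, two suffice in long codes, and polynomially many are necessary and sufficient for classification at logarithmic length.

The results are asymptotic, and the constants are too large for direct use. They concern the objective and do not provide an efficient method for minimizing it. Two quantitative questions remain open. One is the exact trade-off between $B$ and $S$. The other is whether ordered Hamming retrieval is possible with $O(k\log C)$ bits.

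## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $q=200J$, so that $N=wq$, and identify $\mathbb N_N$ with $\mathbb N_w\times\mathbb N_q$. The graph of a uniformly random map $\mathbb N_w\to\mathbb N_q$ meets a given graph in at least $u$ points with probability at most

$$\binom wu q^{-u}\le(34e/200)^u\le2^{-u}\le1/C .$$

By a union bound, $C$ suitable graphs can be chosen one after another.

By Hoeffding's inequality, a uniformly random word of $\mathbb H^m$ lies within distance $2R=34Ju$ of a given word with probability at most $e^{-5Ju}\le1/M$. So the words $\boldsymbol\iota(t)$ can be chosen in the same way. ∎

*Proof of Lemma 2.* The right side of (2) vanishes on $\mathcal A_c$ and changes by at most one when a bit is flipped. It is therefore at most $\ell_c$. Conversely, we reach $\mathcal A_c$ by deleting $y\setminus U_c$ and inserting $[|U_c\setminus y|-\rho_c(\mathbf z)]_+$ missing elements of $U_c$. This proves (2).

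Let $\boldsymbol\iota(t)$ be nearest to $\mathbf z$, at distance $\eta$. Every other $\boldsymbol\iota(t')$ is at distance at least $R$ from $\mathbf z$, so $\rho_c(\mathbf z)=[r\,n_t(c)-\eta]_+$. The case $\eta=0$ gives the last claim. In general, put

$$\kappa_i=[r(J-i+1)-\eta]_+-[r(J-i)-\eta]_+\in[0,r].$$

The sets $t_i$ are nested, so the sum in (3) telescopes to $\rho_c(\mathbf z)$. ∎

## Appendix B: Proof of Theorem 3

We have $B=6800J^2u+100Ju\le6900J^2u$. Inequality (5) follows from (4) by taking expectations and applying Proposition 1. It remains to prove (4).

Relabel the classes so that $p_1\ge\dots\ge p_C$. Fix $\mathbf h=(y,\mathbf z)$ and $k=k_i$. Write $X=D_p(\mathbf h)-D_p^*$, $\hat t=\hat t_k(\mathbf h)$ and $\rho_c=\rho_c(\mathbf z)$. Take $t$ and $\kappa_1,\dots,\kappa_J$ from (3). Since the sets of $t$ are nested,

$$\rho_c-\rho_{c'}\ge\kappa_i\qquad\text{for }c\in t_i,\ c'\notin t_i.\tag{6}$$

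Define the overlap $o_c=|y\cap U_c|$, the allowance actually used $\gamma_c=\min\{w-o_c,\rho_c\}$, and the score $\sigma_c=2o_c+\gamma_c$. By (2),

$$\ell_c(\mathbf h)=|y\triangle U_c|-\gamma_c=|y|+w-\sigma_c .$$

Hence $\hat t$ consists of $k$ classes of largest score. Since $\rho_c\le R\le w$, we also have

$$\max\{\rho_c,2o_c\}\le\sigma_c\le2o_c+\rho_c .\tag{7}$$

**Step 1: large overlaps with improbable classes.** Suppose that $o_c\ge7u$ for some $c\ge3$. Delete $y\cap U_c$ from $y$. By (2), $\ell_c$ rises by at most $o_c$. For $c'\ne c$, at most $u$ deleted elements lie in $U_{c'}$, so $\ell_{c'}$ falls by at least $o_c-2u$. Since $p_c\le1/3$,

$$X\ge\tfrac23(o_c-2u)-\tfrac13o_c\ge u .$$

The regret is at most $1$, so (4) holds. From now on, assume that $o_c<7u$ for all $c\ge3$.

**Step 2: a comparison word.** Put $a_1=[o_1-R]_+$ and $a_2=[o_2-7u]_+$. Form $y'$ by deleting from $y$ a uniformly random $a_1$-subset of $(y\cap U_1)\setminus U_2$ and a uniformly random $a_2$-subset of $(y\cap U_2)\setminus U_1$.

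If $a_b>0$ for $b\in\{1,2\}$, the corresponding pool has at least $o_b-u\ge\max\{a_b,6u\}$ elements, so the deletion is possible. At most $u$ elements of the pool lie in any given $U_c$ with $c\ge3$. Each deleted element therefore lies in $U_c$ with probability at most $1/6$, and

$$\mathbb E\,|y'\triangle U_c|\le|y\triangle U_c|\qquad(c\ge3).$$

The deletions change $|y\triangle U_1|$ by exactly $a_1-a_2$, and $|y\triangle U_2|$ by exactly $a_2-a_1$.

Every overlap of $y'$ is at most $R$, so $|U_c\setminus y'|\ge R$ for all $c$. Let $t^*=(\mathbb N_{k_1},\dots,\mathbb N_{k_J})$. By Lemma 2,

$$\ell_c(y',\boldsymbol\iota(t^*))=|y'\triangle U_c|-r\,n_{t^*}(c).$$

Since $D_p^*\le\mathbb E\,D_p(y',\boldsymbol\iota(t^*))$, we obtain

$$X\ge\sum_cp_c\big(r\,n_{t^*}(c)-\gamma_c\big)+(p_1-p_2)(a_2-a_1).\tag{8}$$

Let $\lambda_j=p_j-p_{j+1}\ge0$, where $p_{C+1}=0$. Summation by parts turns (8) into $X\ge\sum_j\lambda_jG_j$, with

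$$G_1=R-\gamma_1-a_1+a_2,\qquad G_j=\sum_{c\le j}\big(r\,n_{t^*}(c)-\gamma_c\big)\quad(j\ge2).$$

Likewise, $\operatorname{reg}_k(p,\mathbf h)=\sum_j\lambda_jg_j$, with $g_j=\min\{j,k\}-|\hat t\cap\mathbb N_j|\ge0$. It suffices to show that $G_j\ge u\,g_j$ for every $j$.

**Step 3: the case $j\ge2$.** By $\gamma_c\le\rho_c$ and (3),

$$G_j\ge\sum_{i'}\big(r\min\{j,k_{i'}\}-\kappa_{i'}|t_{i'}\cap\mathbb N_j|\big)\ge r\min\{j,k\}-\kappa_i|t_i\cap\mathbb N_j|,$$

where the last inequality holds because every summand is nonnegative. If $\kappa_i\le14u$, this is at least $3u\min\{j,k\}\ge u\,g_j$.

Suppose that $\kappa_i>14u$. Let $c'\ge3$ lie outside $t_i$. By (6) and (7), each of the $k$ classes $c\in t_i$ satisfies

$$\sigma_{c'}<14u+\rho_{c'}<\rho_c\le\sigma_c .$$

Hence $c'\notin\hat t$. It follows that $\hat t\setminus\mathbb N_j\subseteq t_i\setminus\mathbb N_j$. Since $|\hat t|=|t_i|$, we get $|t_i\cap\mathbb N_j|\le|\hat t\cap\mathbb N_j|$, and so $G_j\ge r\,g_j$.

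**Step 4: the case $j=1$.** We have $R-a_1=\min\{R,w-o_1\}\ge\gamma_1$, so $G_1\ge a_2\ge0$. Since $g_1=[1\notin\hat t]$, we may assume that $1\notin\hat t$ and $a_2<u$. Then $o_c<8u$ for all $c\ge2$, and (7) gives

$$\sigma_1\le\sigma_c<16u+\rho_c\qquad\text{for every }c\in\hat t.\tag{9}$$

In particular, $2o_1<16u+R\le2R$, so $a_1=0$. By (3),

$$G_1\ge R-\rho_1\ge r-\kappa_i[1\in t_i].$$

If $1\notin t_i$, then $G_1\ge r$. If $1\in t_i$, there is a class $c\in\hat t\setminus t_i$. For this class, (6), (7) and (9) give $\kappa_i\le\rho_1-\rho_c\le\sigma_1-\rho_c<16u$. Hence $G_1>u$. ∎

## Appendix C: Proof of Theorem 4

The decoder must be onto, so $2^B\ge C$ and $\alpha\ge1$. For a nonempty $T\subseteq\mathbb N_C$, let $D_T$ be the distortion under the uniform distribution on $T$, and let $\delta(T)$ be its minimum. A uniformly random word shows that $\delta(T)\le B/2$.

**Step 1: an extremal group.** Choose $T$ to minimize $\delta(T)-\alpha\log_2|T|$. Comparison with $\mathbb N_C$ shows that the minimum is at most $-B/2$. Since $\delta(T)\ge0$, it follows that $|T|\ge\sqrt C$.

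We claim that every nonempty list $\mathcal L\subseteq\mathbb H^B$ satisfies

$$\frac1{|T|}\sum_{c\in T}\min_{\mathbf h\in\mathcal L}\ell_c(\mathbf h)\ \ge\ \delta(T)-\alpha\log_2|\mathcal L| .\tag{10}$$

Assign each class of $T$ to a best word of $\mathcal L$. This partitions $T$ into at most $|\mathcal L|$ nonempty parts $T_j$, of relative sizes $\pi_j$. By the choice of $T$, we have $\delta(T_j)\ge\delta(T)-\alpha\log_2(1/\pi_j)$. The left side of (10) is at least $\sum_j\pi_j\delta(T_j)$, and the entropy of $(\pi_j)$ is at most $\log_2|\mathcal L|$. This proves (10).

**Step 2: many distant minimizers.** For $c\in T$ and small $\varepsilon>0$, a minimizer of $D_T+\varepsilon\ell_c$ also minimizes $D_T$. By consistency, it decodes to $c$. Hence $D_T$ has at least $\sqrt C$ minimizers.

Put $L=\log_2(2\alpha)\ge1$, $\theta=1/(32\alpha L)$ and $\Delta=\theta B=\log_2C/(32L)$. The binary entropy function satisfies

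$$H(\theta)\le\theta\log_2(e/\theta)=\theta\big(\log_2(16e)+L+\log_2L\big)\le8L\theta=\frac1{4\alpha}.$$

A Hamming ball of radius $\Delta$ therefore contains at most $2^{H(\theta)B}\le C^{1/4}$ words. Greedy selection gives at least $C^{1/4}$ minimizers at pairwise distance greater than $\Delta$.

Let $s=\lceil\log_2(2S)\rceil\le\log_2(4S)$. If $2S>C^{1/4}$ or $s>\Delta$, the theorem holds. Otherwise, fix $2S$ of these minimizers, $\mathbf h_1,\dots,\mathbf h_{2S}$.

**Step 3: mixing the minimizers.** For each pair $i\ne j$, split the positions where $\mathbf h_i$ and $\mathbf h_j$ differ into $s$ blocks, each of size at least $\lfloor\Delta/s\rfloor\ge\Delta/(2s)$. Draw a uniformly random sign pattern on each block. Form the $2^s$ words that agree with $\mathbf h_i$ outside the blocks and equal the pattern or its negative on each block. Let $\mathcal L$ consist of all these words and all the $\mathbf h_i$. Then $|\mathcal L|\le(2S)^22^s\le2^{3s}$.

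Fix a word $\boldsymbol\mu$. On a block of size $v$, the average of its distances to $\mathbf h_i$ and $\mathbf h_j$ is $v/2$. The better of the two patterns has distance $(v-|Z|)/2$, where $Z$ is a sum of $v$ independent uniform signs. Khintchine's inequality with the optimal constant [17] gives $\mathbb E|Z|\ge\sqrt{v/2}$. Summing over the blocks,

$$\mathbb E\min_{\mathbf h\in\mathcal L}d(\mathbf h,\boldsymbol\mu)\le\frac{d(\mathbf h_i,\boldsymbol\mu)+d(\mathbf h_j,\boldsymbol\mu)}2-\frac{\sqrt{\Delta s}}4\,[i\ne j].\tag{11}$$

The inequality also holds for $i=j$, because $\mathbf h_i\in\mathcal L$.

**Step 4: averaging.** Fix $c\in T$. Choose for each $\mathbf h_i$ a nearest codeword in $\mathcal A_c$, and group the indices by this codeword. Let $\tau$ permute each group cyclically. There are at most $S$ groups, so $\tau$ moves at least half of the $2S$ indices.

Apply (11) with $j=\tau(i)$ and the common codeword of $i$ and $j$. Averaging over $i$, and then over $c\in T$, gives

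$$\mathbb E\,\frac1{|T|}\sum_{c\in T}\min_{\mathbf h\in\mathcal L}\ell_c(\mathbf h)\le\delta(T)-\frac{\sqrt{\Delta s}}8 .$$

By (10), $\sqrt{\Delta s}/8\le3\alpha s$. Therefore

$$s\ge\frac{\Delta}{576\alpha^2}\ge\frac{\log_2C}{2^{15}\alpha^2L}. \qquad∎$$

## Appendix D: Proof of Theorem 5

Class $c$ has an *ordinary* codeword $\boldsymbol\mu_{c,0}$ and a *leading* codeword $\boldsymbol\mu_{c,1}$. The positions are as follows.

- For each pair $a<b$, there is a block of $2^{C+1}$ positions, indexed by $(\xi_1,\dots,\xi_C,\eta)\in\mathbb H^{C+1}$. On it, $\boldsymbol\mu_{a,1}$ equals $\eta$ and $\boldsymbol\mu_{b,1}$ equals $-\eta$. Every other codeword $\boldsymbol\mu_{c,s}$ equals $\xi_c$.
- There are $C$ final positions. On them, $\boldsymbol\mu_{c,0}$ is $+1$ only at the $c$-th position, and every leading codeword is $-1$ throughout.

Call $p$ *generic* if its entries are positive and its subset sums are distinct. We first show that, for generic $p$ with most probable class $c^*$, every minimizer $\mathbf h$ satisfies

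$$\ell_{c^*}(\mathbf h)<\ell_b(\mathbf h)\ \text{ for }b\ne c^*,\qquad \ell_a(\mathbf h)\le\ell_b(\mathbf h)\ \text{ whenever }p_a>p_b.\tag{12}$$

**Case 1: $p_{c^*}>1/2$.** Moving $\mathbf h$ to a nearest codeword of $c^*$ lowers $D_p$ by at least $(2p_{c^*}-1)\ell_{c^*}(\mathbf h)$. Hence $\mathbf h\in\mathcal A_{c^*}$. By the symmetry of the construction, all other classes are at the same positive distance, so (12) holds.

**Case 2: $p_{c^*}<1/2$.** For $\Lambda\subseteq\mathbb N_C$, let $V(\Lambda)$ be the least distortion when exactly the classes in $\Lambda$ use their leading codewords. A position with weighted vote $v$ contributes $(1-|v|)/2$ to $V(\Lambda)$. The final positions contribute $1-p(\Lambda)$ in total.

Consider a uniformly random position in the block of $\{a,b\}$. Unless $a,b\in\Lambda$, the entries in use are independent uniform signs, so the block's cost does not depend on $\Lambda$. If $a,b\in\Lambda$, the identity $\mathbb E_\eta|Z+v\eta|=\max\{|Z|,|v|\}$ shows that its cost increases by

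$$P_{ab}=2\sum_{\xi}\Big(\max\{|Z_\xi|,\,p_a+p_b\}-\max\{|Z_\xi|,\,|p_a-p_b|\}\Big).$$

Here $\xi$ ranges over the signs of the other classes, and $Z_\xi=\sum_{c\ne a,b}p_c\xi_c$. Every summand is nonnegative. For a constant $V_0$, we thus have

$$V(\Lambda)=V_0-p(\Lambda)+\sum_{\{a,b\}\subseteq\Lambda}P_{ab}.$$

Put $\Gamma=p(\Lambda)-p_{c^*}$, and suppose that $\Gamma>0$. Let $a$ be the most probable class in $\Lambda$, and let $b\in\Lambda\setminus\{a\}$. Sign the remaining classes one at a time, each against the current partial sum, starting with those outside $\Lambda$. After the classes outside $\Lambda$, the sum has absolute value at most $p_{c^*}$. The rest have weights at most $p_a$ and total weight $p(\Lambda)-p_a-p_b$, so at the end

$$|Z_\xi|\le\max\{p_a,\ p_a+p_b-\Gamma\}.$$

This $\xi$ alone gives $P_{ab}\ge2\min\{p_b,\Gamma\}$. Since $p(\Lambda)-p_a\ge\Gamma$, summing over $b$ gives a total penalty of at least $2\Gamma$.

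Hence $V(\Lambda)\ge V(\{c^*\})+|\Gamma|$ for either sign of $\Gamma$. By genericity, $\{c^*\}$ is the unique minimizer of $V$. So the codewords nearest to $\mathbf h$ are the leading one of $c^*$ and the ordinary ones of all other classes, and $\mathbf h$ is their weighted majority.

At a random position of a pair block, the bit of $\mathbf h$ is therefore $h=\operatorname{sgn}\sum_cp_c\zeta_c$, where the codeword entries $\zeta_c$ are independent uniform signs. For any classes with $p_a>p_b$, put $Z=\sum_{c\ne a,b}p_c\zeta_c$. Then

$$\mathbb E\,h(\zeta_a-\zeta_b)=\tfrac12\,\mathbb E\big[\operatorname{sgn}(Z+p_a-p_b)-\operatorname{sgn}(Z-p_a+p_b)\big]\ge0 .$$

So class $a$ is at least as close as class $b$ on every pair block. On the final positions, $c^*$ has distance $0$ and every other class has distance $1$. This proves (12).

**Arbitrary $p$.** Let $I=\arg\max_cp_c$, let $b\notin I$, and let $\mathbf e_c$ denote the unit vectors. Put

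$$p'=p+\varepsilon\sum_{a\in I}(\mathbf e_b-\mathbf e_a),\qquad W(\mathbf h)=\sum_{a\in I}\big(\ell_b(\mathbf h)-\ell_a(\mathbf h)\big).$$

For small $\varepsilon>0$, the vector $p'$ is a probability vector in which every class of $I$ exceeds every other class. Since $\mathbb H^B$ is finite, we may also assume that every minimizer of $D_{p'}$ minimizes $D_p$.

Take a minimizer $\mathbf h'$ for a generic vector sufficiently close to $p'$. It minimizes both $D_{p'}$ and $D_p$, and $W(\mathbf h')>0$ by (12). Since $D_{p'}=D_p+\varepsilon W$, every minimizer $\mathbf h$ of $D_p$ has $W(\mathbf h)\ge W(\mathbf h')>0$. Thus some class of $I$ is strictly closer to $\mathbf h$ than $b$ is. ∎

## Appendix E: Proof of Proposition 2

(a) Let $\mathbf h$ minimize the distortion under the uniform distribution on three classes. For any choice of their nearest codewords, $\mathbf h$ is the bitwise majority of those codewords, since otherwise that majority would have smaller distortion. Hence $\mathbf h$ is a fixed point for every $p$ supported on these classes with all entries below $1/2$. For small $\eta>0$, a suitable ordering of $(\frac12-\eta,\frac12-\eta,2\eta)$ gives $\psi(\mathbf h)$ probability at most $2\eta$. Take $\eta\le\varepsilon/3$.

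(b) Let $\mathbf h$ minimize $D_p$ for the uniform vector $p$, and let $\mathbf h^{(b)}$ be $\mathbf h$ with bit $b$ flipped. If $B\le C-2$, the $B+1$ equations

$$\sum_cv_c=0,\qquad\sum_cv_c\big(\ell_c(\mathbf h^{(b)})-\ell_c(\mathbf h)\big)=0\quad(b\in\mathbb N_B)$$

have a nonzero solution $v$. For small $\eta>0$, the word $\mathbf h$ is a local minimizer for both $p+\eta v$ and $p-\eta v$. So the class $\psi(\mathbf h)$ maximizes both $v$ and $-v$. This forces $v$ to be constant, hence zero, which is a contradiction.

If $C$ is a power of two, let the sets $\mathcal A_c$ be the $C$ cosets of the Hamming code of length $C-1$. Every word has a neighbor in each coset other than its own. Hence $D_p=1-p_c$ on $\mathcal A_c$, and every local minimizer lies in the coset of a most probable class. ∎
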